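\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
What Completely Uncoupled Agents Can Learn in Games and Matching Markets without Interdependence
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents who observe only their own actions and utilities can learn a welfare-maximizing equilibrium when their game is interdependent. Matching markets violate this assumption, yet their optimal stable match can also be learned. Where does the boundary lie? We determine it for every class of finite games and every target set of outcomes. A target can be learned if and only if it can be selected so that each player's action depends only on the players who directly or indirectly influence them. We then give one stationary trial-and-error rule that selects efficient equilibria without interdependence. It covers both interdependent games and matching markets, and when efficient equilibria are unique, it succeeds in every game where some rule succeeds in the game and its closed subgames. Finally, we identify all matching mechanisms that proposers can learn. They include the acceptor-optimal, egalitarian, and median stable matches. With at most $N$ agents per side, each learnable mechanism is reached in $O(N^2\log N)$ timesteps, and this bound is optimal for the class.
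\end{abstract}

\section{Introduction}

Which collective outcomes are within reach of agents who cannot see one another? In a \textit{completely uncoupled} learning process, each agent knows only the actions they have taken and the utilities they have received. A central goal of the literature on learning in games is to understand how much coordination this information permits.

The best-known positive results use trial and error. Young's rule finds a pure Nash equilibrium \cite{young2009}, the rule of Pradelski and Young finds one of maximum welfare \cite{py}, and the rule of Marden, Young, and Pao maximizes welfare over all action profiles \cite{myp}. For general numbers of players, all three assume \textit{interdependence}: at every action profile, every nonempty proper subset of the players can change the utility of someone outside it. The assumption can be avoided in weakly acyclic games if any equilibrium will do \cite{myas}, and it can be relaxed by adding explicit communication \cite{menon}. Some restriction is needed, since Babichenko showed that no completely uncoupled rule finds a pure equilibrium in every game that has one \cite{babichenko}.

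Two-sided matching markets \cite{gs} suggest that interdependence is the wrong restriction. A proposer who is matched to an acceptor that ranks them first cannot be disturbed by anyone. Nevertheless, Shah, Ferguson, and Marden \cite{sfm} gave a completely uncoupled rule that selects the proposer-optimal stable match, which is the welfare-maximizing equilibrium. Their argument relies on the lattice of stable matches. Related work reaches some stable match from noisy utilities \cite{es}, reaches the acceptor-optimal match when acceptors also learn \cite{sfm2}, and maintains the proposer-optimal match in polynomial time as proposers arrive and depart \cite{cgz}. Each of these results treats one target in one family of games. To our knowledge, no necessary and sufficient condition for learnability has been given, either for games or for matching markets.

This paper provides such a condition. We prove an \textbf{exact characterization} of the targets that completely uncoupled agents can learn. We give a \textbf{single trial-and-error rule} that attains the resulting limit for efficient equilibria, and that yields the equilibrium selection results of both \cite{py} and \cite{sfm}. For matching markets, we determine the \textbf{learnable mechanisms and their worst-case learning time}.

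Several of our tools have precedents. Impossibility proofs that compare games which some player cannot tell apart appear in \cite{hm, babichenko}. The content and discontent moods come from \cite{young2009}, and acceptance probabilities whose exponents add up to welfare come from \cite{py, myp}. Signaling through collisions is common in multi-player bandits \cite{bp}, and \cite{zwf} uses it in matching markets with proposers arranged in layers. The new device in our trial-and-error rule is a separation of speeds. Content players experiment slowly and discontent players fluctuate quickly, so discontent is detected, with no false alarms, even by players whom it affects only at distant action profiles.

Section \ref{section:model} sets up the model, and Section \ref{section:results} states the results. Sections \ref{section:rule} and \ref{section:examples} describe the rule and give examples. All proofs are in Section \ref{section:proofs}.

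\section{Model}\label{section:model}

\subsection{Game Model}

A game $G$ has a finite set of players $I \subset \mathbb{N}$, whose elements we call \textit{names}. Player $i$ has an action set $S_i = \{1, \dots, k_i\}$ and a utility $u_i : \prod_{j} S_j \to [0,1]$. Throughout, \textit{equilibrium} means pure Nash equilibrium.

Player $i$ \textit{influences} player $j \neq i$ if there is at least one action profile at which changing $a_i$ changes $u_j$. This defines a directed graph on $I$, as in graphical games \cite{kls}. We call its strongly connected components \textit{tiers}. A set $U \subseteq I$ is \textit{closed} if no outside player influences a member of $U$. The utilities of a closed set depend only on its own actions, so it forms a game $G|U$, which we call a \textit{closed subgame}. An interdependent game has only one tier. The converse fails, because influence is required at one profile only.

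For a tier $Q$, let $V(Q)$ be the set of players outside $Q$ who have a directed path into $Q$. Both $V(Q)$ and $V(Q) \cup Q$ are closed, and a profile on $V(Q)$ \textit{induces} a game on $Q$. Fix a score function $g : [0,1] \to [0,1]$ and write
\begin{equation*}
W_Q(a) \triangleq \sum_{i \in Q} g(u_i(a)).
\end{equation*}
The choice $g(u) = u$ gives the usual welfare. A profile $a$ on a closed set is \textit{stagewise efficient} if, for each tier $Q$ in that set, $a_Q$ maximizes $W_Q$ among the equilibria of the game induced by $a_{V(Q)}$. We call $G$ \textit{extendable} if, for each tier $Q$, every stagewise efficient profile on $V(Q)$ induces a game that has an equilibrium. A game with one tier is extendable exactly when it has an equilibrium.

\subsection{Market Model}

We use the market of \cite{sfm}. A market $\mathbf{M}$ has proposers $P_1, \dots, P_n$ and acceptors $A_1, \dots, A_m$, each with a strict and complete ranking of the other side. The proposers are the players. Each proposes to one acceptor or stays single, and each acceptor takes the best proposal received. A proposer's utility is zero when unmatched. Otherwise it is positive and increases with their preference for their partner. A match is \textit{stable} if no proposer and acceptor prefer each other to their assigned outcomes, and a profile is an equilibrium exactly when its match is stable.

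Here $P_i$ influences $P_j$ if and only if some acceptor prefers $P_i$ to $P_j$. Hence the tiers are linearly ordered, and $U$ is closed exactly when every acceptor ranks all of $U$ above all other proposers. We write $\mathbf{M}|U$ for the market obtained by deleting the other proposers.

A \textit{mechanism} $\varphi$ assigns a match to each market. We require that it depend only on the rankings and commute with renaming the proposers. It is \textit{tier-consistent} if, for every market $\mathbf{M}$ and closed set $U$, the members of $U$ have the same outcomes in $\varphi(\mathbf{M})$ and $\varphi(\mathbf{M}|U)$.

\section{Learning Model and Main Results}\label{section:results}

The game is repeated at timesteps $t = 1, 2, \dots$. Under a \textit{learning rule} $\Gamma$, each player independently draws
\begin{equation}\label{eq:rule}
a_i^t \sim \Gamma(a_i^1, u_i^1, \dots, a_i^{t-1}, u_i^{t-1}; S_i).
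\end{equation}
All players use the same rule, and they are not told their names. A rule is \textit{stationary} if it keeps a local state, and chooses actions and updates this state with probabilities that do not depend on $t$. We analyze stationary rules from arbitrary initial states, so they cannot rely on a common clock.

A \textit{learning problem} consists of a class of games $\mathcal{G}$ and a target set of profiles $\Phi(G)$ for each $G \in \mathcal{G}$. We assume that $\mathcal{G}$ is closed under renaming the players and that $\Phi$ commutes with renaming. Our question is the following:

\smallskip

\emph{For which learning problems can completely uncoupled players reach the target with probability arbitrarily close to one?}

\smallskip

A \textit{causal selection} is a choice of one profile $\sigma(G) \in \Phi(G)$ for each $G \in \mathcal{G}$ such that
\begin{equation}\label{eq:causal}
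G|U = H|U \quad \Longrightarrow \quad \sigma(G)_U = \sigma(H)_U
\end{equation}
whenever $U$ is closed in both $G$ and $H$. The selection may use names to break ties.

\begin{theorem}\label{thm:char}
For every learning problem $(\mathcal{G}, \Phi)$, the following are equivalent.
\begin{itemize}
\item[(a)] For every finite $\mathcal{G}_0 \subseteq \mathcal{G}$ and $p < 1$, some rule and some timestep $t$ satisfy $\mathbb{P}[a^t \in \Phi(G)] \geq p$ for all $G \in \mathcal{G}_0$, where the players may also use their names and shared randomness.
\item[(b)] There is a causal selection.
\item[(c)] For every finite $\mathcal{G}_0 \subseteq \mathcal{G}$ and $p < 1$, some stationary finite-state rule satisfies $\mathbb{P}[a^t \in \Phi(G)] \geq p$ for all $G \in \mathcal{G}_0$, all initial states, and all sufficiently large $t$.
\end{itemize}
If $\mathcal{G}$ is countable, they are also equivalent to the following.
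\begin{itemize}
\item[(d)] There is one rule under which, in every $G \in \mathcal{G}$, the fraction of timesteps with $a^t \in \Phi(G)$ tends to one almost surely.
\end{itemize}
\end{theorem}

Thus the direction of influence is the only obstacle to learning. Names, shared randomness, and a common clock do not make any further problem solvable. The rule that proves (c) depends on the problem and uses a very large memory. For efficient equilibria, a much simpler rule suffices.

\begin{theorem}\label{thm:rule}
Fix $N$, a probability $p < 1$, and a score function $g$, and let $\Gamma^\epsilon$ be the stationary rule of Section \ref{section:rule}. Consider any extendable game with at most $N$ players. For all sufficiently small $\epsilon > 0$, every initial state, and all sufficiently large $t$, the profile $a^t$ is a stagewise efficient equilibrium with probability at least $p$.
\end{theorem}

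In particular, the conclusion of \cite{py} for games with an equilibrium holds whenever the influence graph is strongly connected. With several tiers, a stagewise efficient equilibrium need not maximize total welfare. The next statement shows that, ties aside, no other rule avoids this limitation.

\begin{corollary}\label{cor:optimal}
Suppose that $G$ and each of its closed subgames has a unique welfare-maximizing equilibrium. Suppose also that some rule, at some common timestep, plays this equilibrium with probability greater than $1/2$ in each of these games. Then, with $g(u) = u$, the game $G$ is extendable and $\Gamma^\epsilon$ selects its welfare-maximizing equilibrium.
\end{corollary}

\begin{corollary}\label{cor:matching}
Every matching game is extendable, and $\Gamma^\epsilon$ selects stable matches that maximize $\sum_i g(u_i)$. It selects the proposer-optimal stable match when $g(u) = u$, and the acceptor-optimal stable match when $g(u) = 1 - u$.
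\end{corollary}

These results give no useful bound on time, and general games can require time exponential in the number of players \cite{hartmansour}. For matching markets we obtain a sharp bound.

\begin{theorem}\label{thm:market}
Let $\varphi$ be a mechanism.
\begin{itemize}
\item[(i)] If $\varphi$ is not tier-consistent, there are two markets such that no rule, at any timestep, produces the match prescribed by $\varphi$ with probability greater than $1/2$ in both.
\item[(ii)] If $\varphi$ is tier-consistent, then for each $N \geq 2$ there is a deterministic rule that, in every market with $n, m \leq N$, produces $\varphi(\mathbf{M})$ at every timestep after the first $O(N^2 \log N)$.
\item[(iii)] For some tier-consistent mechanism, every rule needs $\Omega(N^2 \log N)$ timesteps to succeed with probability $2/3$ in all such markets. The mechanism that minimizes the proposers' total rank one tier at a time needs $\Omega(N^2)$.
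\end{itemize}
\end{theorem}

\section{Description of Learning Rule}\label{section:rule}

As in \cite{py, myp}, the parameters depend on a bound on the number of players. We use two lengths and three exponents:
\begin{gather*}
K \triangleq 7N, \qquad B \triangleq \lceil 5NK/(1-p) \rceil, \\
L \triangleq N + 2, \qquad c \triangleq (N+1)L, \qquad d \triangleq c + L.
\end{gather*}

A player is either \textit{discontent}, in which case they remember nothing, or \textit{content}. A content player has a \textit{baseline action} $\underline{a}_i$ and a \textit{baseline utility} $\underline{u}_i$. They divide the time since they became content into \textit{blocks} of $B$ timesteps, and different players' blocks need not line up. Each block contains one experiment, which is usually a short \textit{probe} and occasionally a long \textit{test}. Actions are chosen by Algorithm \ref{alg:action}.

\begin{algorithm}
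\caption{Action selection rule}\label{alg:action}
\begin{algorithmic}
\If{discontent}
    \State play a uniformly random action
\Else
    \If{a block is beginning}
        \State draw $b \in S_i$ uniformly
        \State with probability $\epsilon^c$, make the whole block a test
        \State otherwise, make a uniformly chosen interval of $K$ timesteps in the block a probe
    \EndIf
    \State play $b$ during a test or probe, and $\underline{a}_i$ otherwise
\EndIf
\end{algorithmic}
\end{algorithm}

The player then updates their state by Algorithm \ref{alg:state}. Its three alarms count only timesteps since the player last became content.

\begin{algorithm}
\caption{State update rule}\label{alg:state}
\begin{algorithmic}
\If{discontent}
    \State with probability $\epsilon^{L - g(u_i)}$, \textit{accept}: become content with $(\underline{a}_i, \underline{u}_i) = (a_i, u_i)$
\Else
    \State become discontent if any of the following holds:
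    \State (A1) every two consecutive utilities among the last $K$ differ
    \State (A2) none of the last $2B$ utilities equals $\underline{u}_i$
    \State (A3) a test has just ended, and more than half of its utilities exceeded $\underline{u}_i$
    \State otherwise, with probability $\epsilon^d$, \textit{reset}: become discontent
\EndIf
\end{algorithmic}
\end{algorithm}

The rule stores two actions, two utilities, and a constant number of counters of size at most $2B$. Alarm (A2) detects a wrong baseline utility, and (A3) detects a profitable deviation. Alarm (A1) takes the place of interdependence. Overlapping probes occasionally hold the content players at a profile where a given influence is active. If the influencing player is discontent, the affected utility can then change at every timestep. Content players switch actions too rarely to imitate this pattern.

\section{Examples}\label{section:examples}

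\textit{One tier without interdependence.} Let $P_1$ prefer $A_1$ and $P_2$ prefer $A_2$, while $A_1$ prefers $P_2$ and $A_2$ prefers $P_1$. At the stable match $(P_1, A_2), (P_2, A_1)$, neither proposer can affect the other. If $P_1$ becomes discontent, however, $P_2$ eventually notices while probing $A_2$. Both then restart, and the match of higher score is far more likely to be accepted.

\textit{An unlearnable target.} Let player 1 have two actions and constant utility. Let player 2 have one action and receive utility $1$ if $a_1 = \theta$, and $0$ otherwise. The games with $\theta = 1$ and $\theta = 2$ share the closed subgame on player 1, but their welfare-maximizing equilibria differ there. No causal selection exists.

\textit{Learnable mechanisms.} We show in Section \ref{subsection:matching} that the following are tier-consistent: the proposer-optimal and acceptor-optimal stable matches, the egalitarian stable match \cite{ilg}, the median stable match \cite{ts}, and top trading cycles \cite{as}. By Theorem \ref{thm:market}, proposers can learn each of them while the acceptors remain passive.

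\textit{An unlearnable mechanism.} Let three acceptors $X, Y, Z$ all rank $P_1 \succ P_2 \succ P_3$. Let $P_1$ rank $X \succ Y \succ Z$, let $P_2$ rank $Z$ first, and let $P_3$ rank $X \succ Z \succ Y$. The match that minimizes the proposers' total rank gives $Y$ to $P_1$, who would receive $X$ if alone. This mechanism is therefore not tier-consistent.

\section{Conclusion}

Completely uncoupled agents can learn exactly the targets that admit a causal selection. For efficient equilibria, one stationary trial-and-error rule reaches this limit up to ties, and interdependence is unnecessary. In matching markets, the condition reduces to tier-consistency, and the worst-case learning time is $\Theta(N^2 \log N)$.

Our analysis assumes noiseless utilities, and the rule of Section \ref{section:rule} is slow. It would be useful to treat noise, and to find classes of games in which a comparably simple rule converges in polynomial time.

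\section{Proofs of Theorems}\label{section:proofs}

Section \ref{subsection:char} proves Theorem \ref{thm:char}. Sections \ref{subsection:stochastic} and \ref{subsection:rule} prove Theorem \ref{thm:rule}, and Sections \ref{subsection:matching} and \ref{subsection:market} treat matching markets.

\subsection{Proof of Theorem \ref{thm:char}}\label{subsection:char}

\textit{(a) implies (b).} Fix a finite $\mathcal{G}_0$ and take $p > 1 - 1/|\mathcal{G}_0|$. Run all games in $\mathcal{G}_0$ with the same shared randomness and the same private randomness for each name. By the union bound, some realization has $a^t \in \Phi(G)$ for all $G \in \mathcal{G}_0$. Given the realization, induction on time shows that the play of a closed set $U$ is determined by $G|U$. These profiles therefore satisfy \eqref{eq:causal} on $\mathcal{G}_0$.

Each instance of \eqref{eq:causal} defines a closed subset of the compact space $\prod_{G \in \mathcal{G}} \Phi(G)$. We have shown that any finitely many of these subsets intersect, so all of them do.

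\textit{(b) implies (c).} The players will signal with periodic sequences that can be read at any time offset, in the spirit of \cite{mm}. They will relay information in levels so that initial errors disappear, as in \cite{av}.

Let the games in $\mathcal{G}_0$ have at most $N$ players and $k$ actions per player, and let $M \geq 4$ be large. Players draw their own names from $\{1, \dots, M\}$. A player's \textit{card} lists their name, their number of actions, the names of those who influence them, and their utility as a function of their own and those players' actions. Only finitely many utilities occur in $\mathcal{G}_0$, so there are finitely many cards. A \textit{message} $s$ consists of a name $j$, a number of actions, and sets of cards $C_1, \dots, C_N$.

Each message has a \textit{default action}. Suppose that, for some $G \in \mathcal{G}$ in which $j$ has the stated number of actions, $C_N$ consists of the cards of $j$ and of all players with a path to $j$. Then the default is $\sigma(G)_j$, which is well defined by \eqref{eq:causal}. Otherwise the default is $1$.

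Assign distinct primes $q_s \geq Mk^2$ to the messages, and let $q \triangleq \prod_s q_s$. For each $s$, fix a cyclic word of length $q_s$. It contains one run of $b$ copies of each non-default action $b$. These runs are not adjacent, and all other letters are the default.

A player stores a message, a position in its word, and their last $q$ utilities. At each timestep they play the current letter and advance. With probability $\epsilon^2$ they \textit{rename}, drawing a new name uniformly. With probability $\epsilon$ they \textit{refresh}: they decode their own card and their influencers' messages as described below, and set
\begin{align*}
C_1 &= \{\text{own card}\}, \\
C_{h+1} &= \{\text{own card}\} \cup \bigcup_{\text{influencers } i} C_h^{(i)}.
\end{align*}
If decoding fails, they keep their message. After either event, they move to a uniformly random position in the word of their current message.

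We claim that decoding is possible if the names are distinct and nobody has renamed or refreshed during the preceding $q$ timesteps. By the Chinese remainder theorem, the stored utilities form a function $F$ on $\prod_s \mathbb{Z}/q_s\mathbb{Z}$. Each player's action depends only on the coordinate of their own message, and it takes every possible value. Hence, apart from the decoder's own coordinate, $F$ depends on coordinate $s$ exactly when $s$ is an influencer's message.

For such an $s$, consider the cyclic sequence of functions $F(x, \cdot)$ with $x \in \mathbb{Z}/q_s\mathbb{Z}$. It is not constant, and its most frequent entry corresponds to the default. A maximal run of other entries corresponds to one action, which is identified by the length of the run. This determines the influencer's position in their word. The decoder now knows every relevant action at each stored timestep. All combinations of these actions occur, so the decoder obtains their card.

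Fix $t \geq \epsilon^{-3}$. As $\epsilon \to 0$, the following hold with probability tending to one, uniformly in $t$ and the initial state:
\begin{itemize}
\item Every player has renamed, but none has done so in the last $2\epsilon^{-3/2}$ timesteps.
\item No two refreshes in that window are within $q$ timesteps of each other.
\item When the second half of the window is split into $N$ equal parts, every player refreshes in every part.
\end{itemize}
Given these events, the names are distinct with probability at least $1 - N^2/M$. In that case the renamed game $G'$ belongs to $\mathcal{G}$, and every refresh in the second half decodes correctly. By induction on $h$, from the end of part $h$ onward, each player's $C_h$ consists of the cards of the players who reach them by a path of length less than $h$. At time $t$, the defaults therefore form $\sigma(G')$. Each player is at a non-default letter with probability at most $1/M$. Taking $M$ large and then $\epsilon$ small proves (c).

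\textit{The remaining implications.} Clearly (c) implies (a). Suppose that $\mathcal{G}$ is countable and (c) holds. In stage $h$, run a rule for the first $h$ games until a time $t_h$ at which it succeeds with probability at least $1 - 2^{-h}$, extending it arbitrarily to other games. Then repeat the last action $h(t_1 + \dots + t_{h+1})$ times. By the Borel--Cantelli lemma, only finitely many stages fail. The repeated actions occupy a set of timesteps of density one, which gives (d).

Finally, under (d), the sum of the failure probabilities over a finite $\mathcal{G}_0$ has time average tending to zero. It is therefore at most $1 - p$ at some timestep, which gives (a). \hfill $\square$

\subsection{Stochastic stability}\label{subsection:stochastic}

Fix a game with $n \leq N$ players. The rule $\Gamma^\epsilon$ defines a finite Markov chain, which is a regular perturbation \cite{young1993} of the chain with $\epsilon = 0$. For $0 < \epsilon < 1$, the state in which everyone is discontent is reachable from every state and has a self-loop. The chain thus converges to a unique stationary distribution $\pi$. We write $x \lesssim y$ for $x = O(y)$ as $\epsilon \to 0$, and $x \asymp y$ when this holds in both directions.

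We call a state \textit{recurrent} if it is recurrent when $\epsilon = 0$. Every limit point of $\pi$ is stationary for the unperturbed chain, so the other states have vanishing mass. The \textit{resistance} of a sample path is the sum of $L - g(u_i)$ for each acceptance, $c$ for each test, and $d$ for each reset. Each such event contributes at least $L - 1$.

\begin{lemma}\label{lemma:labels}
In a recurrent state, the set $U$ of content players is closed, and $\underline{u}_i = u_i(\underline{a}_U)$ for all $i \in U$.
\end{lemma}

\begin{proof}
Nobody accepts when $\epsilon = 0$, so $U$ and the baselines are constant on a recurrence class. Suppose that $i \notin U$ influences $j \in U$, with $u_j(a) \neq u_j(a_i', a_{-i})$. Since $B \geq (N+1)K$, some interval of $K$ timesteps lies within a single future block of every content player. With positive probability, every player other than $i$ plays their part of $a$ throughout this interval, while $i$ alternates between $a_i$ and $a_i'$. This raises (A1) for $j$, a contradiction. Hence $U$ is closed.

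With positive probability, all probes during $2B$ consecutive timesteps use the baseline action. If $\underline{u}_i \neq u_i(\underline{a}_U)$, this raises (A2), again a contradiction.
\end{proof}

We call $z = (U, \underline{a}_U)$ the \textit{label} of the state, and write $\pi(z)$ for the mass of the recurrent states with this label. A label is \textit{full} if $U = I$. It is an \textit{equilibrium label} if it is full and its profile is an equilibrium.

\begin{lemma}\label{lemma:quiet}
Start from a recurrent state with label $(U, a)$, and let $X \subseteq U$ be closed. Consider a path on which the members of $X$ make no reset and at most one test in total. If there is a test of a profitable deviation from $a$, the tester becomes discontent when it ends. Otherwise all members of $X$ remain content.
\end{lemma}

\begin{proof}
The starting state is recurrent, so we may precede the path by an arbitrarily long unperturbed history in its class. The utilities of $X$ depend only on the actions of $X$. Consider the first alarm raised in $X$.

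A window of $K$ timesteps meets at most two blocks of each player, so each player changes action at most five times in it. Since $5N < K - 1$, the alarm is not (A1).

In a window of $2B$ timesteps, the test covers at most $B$ timesteps and the probes cover at most $3NK < B$. At some timestep all of $X$ plays $a$, so the alarm is not (A2).

During a test of $b$ by player $i$, the probes cover at most $2NK < B/2$ timesteps. More than half of the test's utilities therefore equal $u_i(b, a_{-i})$. Thus (A3) is raised exactly when $b$ is profitable.
\end{proof}

We now define the \textit{simple moves} from a label $z = (U, a)$.
\begin{itemize}
\item If $z$ is not full, we may \textit{settle} any tier $Q \not\subseteq U$ such that $U \cup Q$ is closed, at any profile $b$. This leads to $(U \cup Q, (a, b))$ and has resistance $L|Q| - W_Q(a, b)$.
\item If $z$ is full, we may \textit{unsettle} a tier $Q$, which removes $Q$ and all players reachable from it from $U$. If $a$ is not an equilibrium, $Q$ must contain a player with a profitable deviation, and the resistance is $c$. If $a$ is an equilibrium, $Q$ is arbitrary, and the resistance is $d$.
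\end{itemize}
Let $R(z)$ be the least resistance of a simple move from $z$.

Each simple move can be realized from every recurrent state with label $z$, using one perturbed step. To settle $Q$, wait for a timestep at which $U$ plays $a$, and let all members of $Q$ play $b$ and accept. The proof of Lemma \ref{lemma:quiet} shows that no alarm follows. To unsettle $Q$, use one profitable test or one reset. The players reachable from $Q$ become discontent by Lemma \ref{lemma:labels}. The others form a closed set and remain content by Lemma \ref{lemma:quiet}.

An \textit{excursion} is a path from a recurrent state to the next recurrent state visited. An excursion that changes the label is \textit{compound} if the change is not a simple move.

\begin{lemma}\label{lemma:moves}
An excursion that changes the label $z$ has resistance at least $R(z)$. A compound excursion has resistance at least $R(z) + L - 1$. An excursion that settles a tier has at least the resistance of that move.
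\end{lemma}

\begin{proof}
A player who becomes content must accept with their final baseline utility, which is given by Lemma \ref{lemma:labels}. This proves the last statement.

Suppose that $z$ is not full, so that $R(z) \leq NL$. A test or reset costs at least $c \geq R(z) + L$. Without them, $U$ keeps its baselines by Lemma \ref{lemma:quiet}, so the excursion only adds tiers. One added tier could have been settled alone, so it costs at least $R(z)$. Any further tier costs at least $L - 1$.

Suppose that $z$ is full but not an equilibrium label. Changing it requires a test or reset. If the resistance is below $c + L - 1$, the only perturbation is one test, and the move is simple.

Suppose that $z$ is an equilibrium label. By Lemma \ref{lemma:quiet}, changing it requires a reset or two tests, and $2c \geq d + L$. If the resistance is below $d + L - 1$, the only perturbation is one reset, and the move is simple.
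\end{proof}

Let $f(z, z')$ be the stationary rate of excursions from label $z$ to a different label $z'$. By stationarity, the total rate out of $z$ equals the total rate into $z$. We denote this common rate by $f(z)$.

\begin{lemma}\label{lemma:flows}
For fixed $r$, excursions from $z$ of resistance at least $r$ have rate $O(\pi(z) \epsilon^r)$. Moreover, $f(z) \asymp \pi(z) \epsilon^{R(z)}$, and a simple move from $z$ to $z'$ of resistance $r$ gives
\begin{equation}\label{eq:chain}
f(z') \geq f(z, z') \gtrsim \pi(z) \epsilon^r \asymp f(z) \epsilon^{r - R(z)}.
\end{equation}
\end{lemma}

\begin{proof}
From any state, the expected time until the next recurrent state is $O(1)$. Hence the probability that a perturbed step occurs by then, and that the first such step has resistance $\rho$, is $O(\epsilon^\rho)$. There are finitely many possible values of $\rho$, all at least $1$. Induction on $\lceil r \rceil$ using the Markov property gives the first claim.

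States in one recurrence class are joined by paths of probability $\Omega(1)$, so their masses are comparable. Each class with label $z$ contains a state from which a given simple move is an excursion of probability $\Omega(\epsilon^r)$. Thus $f(z, z') \gtrsim \pi(z)\epsilon^r$. The remaining claims follow from Lemma \ref{lemma:moves}.
\end{proof}

Compound excursions matter because they can change earlier tiers while a later tier keeps an outdated baseline. The next lemma shows that they contribute little to equilibrium labels.

The \textit{core} of a label $(U, a)$ is the largest closed set $J \subseteq U$ in which nobody has a profitable deviation from $a$. The label \textit{agrees} with an equilibrium label $(I, a^*)$ if $a_J = a^*_J$.

\begin{lemma}\label{lemma:compound}
Let $y = (I, a^*)$ be an equilibrium label. If $z$ agrees with $y$, then $f(z) \lesssim \epsilon^{d - n}$. The total rate of compound excursions into $y$ is $O(\epsilon^{d+1})$.
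\end{lemma}

\begin{proof}
We construct a sequence of simple moves from $z$ to $y$ whose excesses $r - R(\cdot)$ sum to at most $n$. Let $J$ be the core of the current label.
\begin{itemize}
\item Case 1: the label is full and differs from $y$. Choose a tier $Q \not\subseteq J$ with $J \cup Q$ closed. It has a profitable deviation, by maximality of $J$. Unsettle it. The excess is zero and the core is unchanged.
\item Case 2: the label is not full. Let $Q$ be the tier in a cheapest move. If $J \cup Q$ is not closed, make that move, which has zero excess and leaves the core unchanged. Otherwise settle $Q$ at $a^*_Q$. This has excess at most $|Q|$, and the core becomes $J \cup Q$.
\end{itemize}
Agreement with $y$ is preserved. After Case 1, the unsettled tier joins the core by the time the label is full again, so the sequence reaches $y$. Each tier joins the core at most once, so the total excess is at most $n$. By \eqref{eq:chain}, $f(z) \epsilon^n \lesssim f(y) \lesssim \epsilon^d$.

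By Lemmas \ref{lemma:moves} and \ref{lemma:flows}, compound excursions from such a $z$ have rate $O(f(z) \epsilon^{L-1}) = O(\epsilon^{d+1})$. If $z$ does not agree with $y$, then an excursion to $y$ must make a member of its core discontent. This costs at least $d$ by Lemma \ref{lemma:quiet}. That player must then accept, which costs at least $L - 1$ more. These excursions also have rate $O(\epsilon^{d+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rule}}\label{subsection:rule}

Order the tiers so that influence runs from earlier to later tiers. We show by induction that, with $\pi$-probability tending to one, each tier $Q$ is content at an equilibrium of maximum score in the game induced by the baselines of $V = V(Q)$.

The players in $V \cup Q$ evolve as they would in $G|(V \cup Q)$, so we may assume $I = V \cup Q$. By the induction hypothesis, it suffices to consider labels in which $V$ is content at a stagewise efficient profile $a_V$. For a fixed $a_V$, these labels are
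\begin{equation*}
z_0 \triangleq (V, a_V) \quad \text{and} \quad y_b \triangleq (I, (a_V, b)),
\end{equation*}
where $b$ ranges over the profiles of $Q$. Write $W(b) \triangleq W_Q(a_V, b)$. By extendability, the induced game has an equilibrium $b^*$ of maximum score. Applying \eqref{eq:chain} to the move from $z_0$ to $y_{b^*}$ gives
\begin{equation}\label{eq:best}
\pi(z_0) \, \epsilon^{L|Q| - W(b^*)} \lesssim f(y_{b^*}) \lesssim \epsilon^d.
\end{equation}
Since $d > L|Q|$, we have $\pi(z_0) \to 0$.

Suppose that $b$ is not an equilibrium. The core of $y_b$ is $V$, so $y_b$ agrees with $y_{b^*}$. Lemma \ref{lemma:compound} gives $\pi(y_b) \asymp f(y_b) \epsilon^{-c} \lesssim \epsilon^{L - n} \to 0$.

Suppose that $b$ is an equilibrium with $W(b) < W(b^*)$. Every player has a path into $Q$, so the only simple move into $y_b$ settles $Q$ from $z_0$. Lemmas \ref{lemma:moves}--\ref{lemma:compound} and \eqref{eq:best} give
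\begin{align*}
\pi(y_b) \, \epsilon^d \asymp f(y_b) &\lesssim \pi(z_0) \, \epsilon^{L|Q| - W(b)} + \epsilon^{d+1} \\
&\lesssim \epsilon^{d + W(b^*) - W(b)} + \epsilon^{d+1}.
\end{align*}
Hence $\pi(y_b) \to 0$, which completes the induction.

Every limit point of $\pi$ is therefore stationary for the unperturbed chain and supported on states with stagewise efficient baselines. Under such a distribution nobody tests, and each player is probing with probability $K/B$. The baseline profile is thus played with probability at least $1 - NK/B > p$. Convergence to $\pi$ completes the proof. \hfill $\square$

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Let $a^*$ be the welfare-maximizing equilibrium of $G$, and let $U$ be closed. The play of $U$ has the same law in $G$ and $G|U$, and two different profiles cannot both have probability above $1/2$. Hence $a^*_U$ is the welfare-maximizing equilibrium of $G|U$.

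Take $U = V(Q) \cup Q$. Every equilibrium $b$ of the game induced by $a^*_{V(Q)}$ gives an equilibrium $(a^*_{V(Q)}, b)$ of $G|U$, and the welfare of $V(Q)$ does not depend on $b$. So $a^*_Q$ is the unique best such $b$. By induction on the tiers, the only stagewise efficient profile on a closed set is the restriction of $a^*$. The game is thus extendable, and Theorem \ref{thm:rule} applies.
\end{proof}

\subsection{Matching theory}\label{subsection:matching}

We use the following classical facts. Every market has a stable match that is best for all proposers, and one that is best for all acceptors and worst for all proposers \cite{gs, rs}. The set of matched agents is the same in all stable matches of a market \cite{mw}.

For a closed set $U$, let $\mathbf{M} \setminus U$ be the market formed by the other proposers and the acceptors who are unmatched in the stable matches of $\mathbf{M}|U$.

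\begin{lemma}\label{lemma:product}
The stable matches of $\mathbf{M}$ are exactly the unions of a stable match of $\mathbf{M}|U$ and a stable match of $\mathbf{M} \setminus U$.
\end{lemma}

\begin{proof}
Every acceptor prefers each member of $U$ to each other proposer. A member of $U$ therefore blocks a match exactly when they block its restriction to $U$. A proposer outside $U$ can block only with an acceptor who is not matched to $U$. When the restriction to $U$ is stable, these acceptors are the ones in $\mathbf{M} \setminus U$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matching}]
Given an equilibrium of the earlier tiers, a tier plays the matching game on the remaining acceptors, with proposals to other acceptors yielding zero. This game has an equilibrium, so the matching game is extendable. By Lemma \ref{lemma:product}, the set of stable matches is a product over the tiers. Maximizing an additive score tier by tier therefore maximizes it globally. The two special cases follow from the extremal properties recalled above.
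\end{proof}

We now verify the mechanisms listed in Section \ref{section:examples}. The two extremal stable matches and the egalitarian stable match each minimize a sum of ranks. They are tier-consistent by Lemma \ref{lemma:product}, provided that ties are broken lexicographically in favor of the proposers in the order of $A_1$.

If there are $s$ stable matches, the median stable match gives each proposer their $\lceil s/2 \rceil$-th best outcome, counted with multiplicity. Passing from $\mathbf{M}|U$ to $\mathbf{M}$ multiplies all multiplicities for $U$ by a common factor $r$. The outcome is unchanged because $\lceil \lceil sr/2 \rceil / r \rceil = \lceil s/2 \rceil$.

In top trading cycles, every remaining acceptor points into $U$ while any member of $U$ remains. The cycles involving $U$ are therefore the same in both markets.

\subsection{Proof of Theorem \ref{thm:market}}\label{subsection:market}

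\textit{Part (i).} Choose $\mathbf{M}$ and $U$ that violate tier-consistency. The outcomes of $U$ have the same law in $\mathbf{M}$ and $\mathbf{M}|U$. They cannot equal each of two different prescriptions with probability above $1/2$.

\textit{Part (ii).} Suppose that an acceptor prefers $P_i$ to $P_j$ and that nobody else proposes to it. Then $P_i$ can send a bit to $P_j$: the receiver proposes, and the sender proposes exactly when the bit is $1$. The rule has four steps, each of predetermined length $O(N^2 \log N)$. Proposers who have no task stay single.

\textit{Step 1: ranks.} Each acceptor in turn is allotted $N$ timesteps, during which everyone not yet accepted by it proposes to it. Each proposer learns their own preferences and their rank at every acceptor. We call this information their \textit{record}, which can be encoded in $O(m \log N)$ bits. From now on, index the proposers by their rank at $A_1$.

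Let $h_i$ be the worst rank of $P_i$, and let $w_i$ be an acceptor at which it occurs. The nonempty closed sets are exactly the sets $\{1, \dots, k\}$ with $\max_{i \leq k} h_i = k$.

\textit{Step 2: tiers.} For $i = 1, \dots, N-1$, proposer $P_i$ sends the list $(h_j, w_j)_{j \leq i}$ to $P_{i+1}$ through $A_1$. Each proposer now knows where their tier begins and whether they are its last member. We call the last member the \textit{clerk}.

\textit{Step 3: collection.} For each $i$ in turn, $P_i$ sends their record through $A_1$, and only the clerk of their tier listens.

Next, partition all pairs $i < j \leq N$ into at most $N$ families of disjoint pairs. Split each family into $\lceil N/m \rceil$ groups of at most $m$ pairs. One group at a time, each pair uses its own acceptor to send the record of $P_i$ to $P_j$. This works whenever $P_i$ is in an earlier tier, and $P_j$ discards the result otherwise. The time used is $N \lceil N/m \rceil \cdot O(m \log N) = O(N^2 \log N)$.

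The clerk of a tier $\{l, \dots, k\}$ now knows $\mathbf{M}|\{1, \dots, k\}$. By tier-consistency, they can compute the tier's outcomes in $\varphi(\mathbf{M})$.

\textit{Step 4: distribution.} Say that $j$ has a \textit{link} to $i$ if $A_1$ or $w_i$ prefers $P_j$ to $P_i$. We claim that the clerk reaches the whole tier through links within the tier.

Because of the links through $A_1$, the reachable set has the form $\{s+1, \dots, k\}$. If $s \geq l$, then $\{1, \dots, s\}$ is not closed, so some $i$ with $l \leq i \leq s$ has $h_i > s$. One of the first $s$ places at $w_i$ is then held by some $j > s$, and $j \leq k$ because $\{1, \dots, k\}$ is closed. This $j$ has a link to $i$, a contradiction.

The clerk writes a message of $O(N \log N)$ bits. It contains the tier's outcomes and a sequence of $k - l$ links, each from an informed member to a new one. Step 4 has $N$ stages, and this tier uses stages $l, \dots, k-1$, one for each link.

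A stage begins with $2N$ polling timesteps. From stage $l$ until being informed, $P_i$ proposes to $A_1$ in polling timestep $2i - 1$ and to $w_i$ in polling timestep $2i$. The designated sender proposes only at the timestep and acceptor of the designated link. Exactly one poller is rejected, and that poller receives the message through the same acceptor during the rest of the stage. Different tiers use different stages, so they do not interfere.

After Step 4, every proposer plays their assigned outcome forever.

\textit{Part (iii).} Let $k \triangleq \lfloor N/3 \rfloor$ and $n = m = 3k$. Every acceptor ranks $P_1 \succ \dots \succ P_n$, except that $A_2$ swaps $P_i$ with $P_{i+1}$ for all odd $i$, and $A_3$ does so for all even $i$. This market has one tier.

Consider a family of $D$ markets of this form that differ only in the preferences of the last $k$ proposers, and in which $\varphi$ gives $D$ different assignments to the first $k$ proposers. We claim that success with probability $2/3$ at time $T$ in each of these markets requires
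\begin{equation}\label{eq:lower}
T \geq \frac{k}{4} \log_2 \frac{D}{3}.
\end{equation}

Fix the players' randomness so that the rule succeeds in at least $2D/3$ of the markets. For $k \leq i < 2k$, call a timestep \textit{open at $i$} if $P_i$ proposes to the acceptor that swaps $P_i$ with $P_{i+1}$, and none of $P_1, \dots, P_{i-1}$ proposes to it. A timestep is open at no more than two indices. Hence some index $i$ is open at most $2T/k$ times on average over the successful markets. At least $D/3$ of these markets have at most $4T/k$ timesteps open at $i$.

The actions of $P_1, \dots, P_i$ determine whether a timestep is open at $i$. If it is not open, they also determine these proposers' utilities. If it is open, one more bit is needed, namely whether $P_i$ is accepted. The joint history of these proposers is thus described by a binary decision tree that branches only at open timesteps. Such a tree has at most $2^{4T/k}$ leaves of depth at most $4T/k$. The markets found above lead to at least $D/3$ distinct leaves of this depth, which proves \eqref{eq:lower}.

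For the first bound, let $\varphi$ process the tiers in order. Within a tier, list the proposers in the order of $A_1$, and give them the remaining acceptors in the order preferred by the tier's last member. This mechanism is tier-consistent. Varying the preferences of $P_n$ gives $D = k!$, so $T = \Omega(N^2 \log N)$.

For the second bound, let $\varphi$ process the tiers in order, matching as many members of each tier as possible with minimum total rank. Relabel the acceptors as $X_i, Y_i, Z_i$ for $1 \leq i \leq k$. Let $P_i$ rank $X_i$ first and $Y_i$ second, and let $P_{k+i}$ rank $Z_i$ first. Given $\theta \in \{0,1\}^k$, let $P_{2k+i}$ rank $Y_i$ first if $\theta_i = 0$. If $\theta_i = 1$, let $P_{2k+i}$ rank $X_i$ first and $Z_i$ second.

Each $i$ with $\theta_i = 1$ creates a conflict over $X_i$, so the total rank is at least $n + \sum_i \theta_i$. Equality requires that one proposer in each conflict receive a second choice and that everyone else receive a first choice. Then $Z_i$ goes to $P_{k+i}$, so equality holds for exactly one match. In this match, $P_i$ receives $Y_i$ if $\theta_i = 1$, and $X_i$ otherwise. Thus $D = 2^k$, and \eqref{eq:lower} gives $T = \Omega(N^2)$. \hfill $\square$

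\end{document}
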